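# A Sharp Penalty Threshold for Kernel Support Vector Machines with the ℓ₀-Norm Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel support vector machine with the $\ell_0$-norm hinge loss ($\ell_0$-KSVM) can be trained by an ADMM whose limits are proximal stationary points for its penalty parameter $\sigma$. Lin, Yao and Liu showed that every local minimizer is such a point for some $\sigma$. This paper determines how large $\sigma$ must be on $m$ noisy samples. We first prove a dimension-free trade-off: for a Lipschitz feature map, a sparse stationary point with $s$ support vectors can improve on the loss of a constant classifier only if $\sigma s^2\gtrsim C^{1/3}(m/\log m)^{4/3}$, where $C$ is the weight of the loss. All three exponents are optimal. Secondly, for the Gaussian kernel we find a phase transition at $\sigma=C^{1/3}m^{4/3}$, up to logarithms. Below it, no stationary point has asymptotically smaller loss than a constant. Above it, some approach the Bayes risk. For the linear kernel the threshold has the exact order $C^{1/3}(m/\log m)^{4/3}$. Lastly, for these kernels, fixed parameters and large $m$, the ADMM from any starting point either fails to converge or converges to a constant classifier.

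## 1 Introduction

A support vector machine (SVM) [1], [2] learns a decision function $f(x)=\langle w,\phi(x)\rangle+b$ from samples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in\mathbb N_m:=\{1,\dots,m\}$. Here $\phi$ maps into a Hilbert space $\mathcal F$, and $K(x,x')=\langle\phi(x),\phi(x')\rangle$ is the kernel. The usual hinge loss is unbounded, and on noisy data it produces a number of support vectors linear in $m$ [3]. These drawbacks motivate the $\ell_0$-KSVM model [4]–[8], which counts margin violations:

$$
\min_{w\in\mathcal F,\ b\in\mathbb R}\ \mathcal R(f):=\frac12\|w\|^2+C\,\#\{i\in\mathbb N_m:\ y_if(x_i)<1\}. \tag{1.1}
$$

Wang et al. [5] introduced proximal stationary points and an alternating direction method of multipliers (ADMM) for the linear kernel. Lin, Yao and Liu [6] treated general kernels. They proved that the local minimizers of (1.1) are exactly the points that are proximal stationary for *some* parameter $\gamma>0$. Their convergence theorem identifies the limit of the ADMM with penalty $\sigma$ as a proximal stationary point for the *particular* parameter $\gamma=1/\sigma$. Whether this theorem can be improved to a guarantee of convergence to a good solution therefore depends on which points are stationary for a given $\sigma$.

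Earlier answers depend on the solution or on a data matrix. Zhang, Xiu and Qi [9, Proposition 3] compute the admissible $\gamma$ from the residuals and multipliers of a given KKT point, as does [6]. In [10] they identify local minimizers with hard-margin solutions on subsets of the data. Zhu and Shi [8] show that global minimizers are stationary when $\gamma$ is below the least eigenvalue of the kernel matrix. For the Gaussian kernel on a bounded set, that eigenvalue decays faster than every power of $m$. A much wider range is stated for the linear kernel in [5, Theorem 3.2(i)], but Remark 4.3 shows that it cannot hold. We know of no earlier lower bound on $\sigma$ that applies to all nontrivial stationary points.

In this paper we prove such a bound for noisy random data, together with matching constructions. Let $V_m(\sigma)$ be the infimum of the expected loss over the stationary points with $\gamma=1/\sigma$. For the Gaussian kernel in fixed dimension and $m^{-1/2}\le C\le m$, we show that in probability

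$$
V_m(\sigma)\to
\begin{cases}
\text{the loss of the best constant}, & \text{if } \sigma\le C^{1/3}m^{4/3}(\log m)^{-4d-4},\\
\text{the Bayes risk}, & \text{if } \sigma/(C^{1/3}m^{4/3})\to\infty.
\end{cases}
$$

The reason is that stationarity imposes two conflicting conditions. It requires a band next to the margin to contain no sample, which forces $f$ to be steep. It also caps the multipliers, which prevents a sparse $f$ from being steep.

The proofs use several classical tools: sample compression [11], isoperimetric inequalities [12], [13], and entropy and small-value estimates for analytic functions [14], [15]. Analyticity has also been used to prove sparsity of maximum likelihood estimators for mixtures [16], [17].

Section 2 describes stationary points through their support vectors. Section 3 proves the trade-off (Theorem 3.3) and the lower bound on $\sigma$ (Theorem 3.7). Section 4 shows that both are sharp (Theorems 4.1, 4.2 and 4.4). Section 5 applies the results to the ADMM, and Section 6 concludes. Two proofs are deferred to the appendices.

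## 2 Stationary points and support vectors

The samples are independent copies of a pair $(X,Y)$ with law $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subseteq\mathbb R^d$ and $m\ge3$. The map $\phi$ is continuous, and we identify $f$ with $(w,b)$. Write

$$
L(f):=P(Yf(X)<1),\qquad L_m(f):=\tfrac1m\#\{i:y_if(x_i)<1\},\qquad L_0:=\min_{y=\pm1}P(Y=y).
$$

Thus $L_0$ is the loss of the best constant. The Bayes risk $R^*$ satisfies $R^*\le L(f)$ for every $f$.

"With high probability" means with probability tending to one as $m\to\infty$. The parameters $C$ and $\sigma$ may depend on $m$. The letter $c$ denotes positive constants, independent of $m$, $C$ and $\sigma$, that may change from line to line.

**Definition 2.1.** Put $\tau:=\sqrt{2C/\sigma}$. Let $\operatorname{Prox}$ replace by zero those entries of a vector that lie in $(0,\tau]$, and keep the others. A function $f$ with residuals $u_i:=1-y_if(x_i)$ is *$\sigma$-stationary* if some $\alpha\in\mathbb R^m$ satisfies

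$$
w=\sum_i\alpha_iy_i\phi(x_i),\qquad \sum_i\alpha_iy_i=0, \tag{2.1}
$$

and $u=\operatorname{Prox}(u+\alpha/\sigma)$. Its *support vectors* are indexed by $\Gamma:=\{i:\alpha_i\ne0\}$, and $s:=|\Gamma|$.

This is [6, Definition 3.12] with $\gamma=1/\sigma$ and $\lambda=-\alpha$. The matrix equation used there is equivalent to the first equation in (2.1), because the kernel matrix annihilates a vector $v$ exactly when $\sum_iv_i\phi(x_i)=0$.

Read entry by entry, the proximal equation says that

$$
\alpha_iu_i=0,\qquad 0\le\alpha_i\le\sqrt{2C\sigma},\qquad u_i\notin(0,\tau]\qquad(i\in\mathbb N_m). \tag{2.2}
$$

Hence the set of $\sigma$-stationary points grows with $\sigma$. It always contains the constants $\pm(1+\tau)$.

**Lemma 2.2.** *A $\sigma$-stationary point satisfies*

$$
\|w\|^2=\sum_i\alpha_i\le s\sqrt{2C\sigma},\qquad \frac{\|w\|^2}{\tau^2}\le s\,\sigma^{3/2}C^{-1/2}. \tag{2.3}
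$$

*If $s=0$, then $f$ is constant. If $s>0$, then $f$ takes both values $\pm1$, and it is determined by the samples indexed by $\Gamma$, without reference to $C$ or $\sigma$.*

*Proof.* We have $\|w\|^2=\sum_i\alpha_iy_i(f(x_i)-b)=\sum_i\alpha_i$, and (2.3) follows from (2.2). If $s>0$, then (2.1) shows that $\Gamma$ contains both labels. Moreover, $f$ solves the linear system

$$
w=\sum_{i\in\Gamma}v_i\phi(x_i),\qquad\sum_{i\in\Gamma}v_i=0,\qquad f(x_i)=y_i\quad(i\in\Gamma). \tag{2.4}
$$

The difference $(\bar w,\bar b,\bar v)$ of two solutions satisfies $\|\bar w\|^2=\sum_{i\in\Gamma}\bar v_i(\bar f(x_i)-\bar b)=0$. Thus $\bar w=0$, and then $\bar b=0$. ∎

This allows a compression argument in the manner of [11].

**Lemma 2.3.** *Let $\varepsilon_s:=8s\log m/m$. With probability at least $1-5/m$, simultaneously for all $C,\sigma>0$, every $\sigma$-stationary point with $s\ge1$ satisfies*

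$$
P(1-\tau\le Yf(X)<1)\le\varepsilon_s,\qquad |L(f)-L_m(f)|\le\sqrt{\varepsilon_s}. \tag{2.5}
$$

*Proof.* We may assume $\varepsilon_s<1$, so that $s\le m/2$. Fix a set $\Gamma$ of size $s$ and condition on its samples. Let $f_\Gamma$ solve (2.4), if a solution exists.

The function $t\mapsto P(1-t\le Yf_\Gamma(X)<1)$ is nondecreasing and right-continuous. If it reaches $\varepsilon_s$, let $t_\Gamma$ be the first point where it does. A failure of the first inequality implies $\tau\ge t_\Gamma$. By (2.2), the other $m-s$ samples then all miss the set $\{1-t_\Gamma\le yf_\Gamma(x)<1\}$. This has probability at most $(1-\varepsilon_s)^{m/2}\le m^{-4s}$.

By Hoeffding's inequality, the mean loss on those $m-s$ samples is within $\sqrt{\varepsilon_s}/2$ of $L(f_\Gamma)$, except with probability $2m^{-2s}$. It differs from $L_m(f_\Gamma)$ by at most $s/m\le\sqrt{\varepsilon_s}/2$.

Summing over $\Gamma$ bounds the total failure probability by $\sum_{s\ge1}3m^{-s}\le5/m$. ∎

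## 3 Lower bounds for ℓ₀-KSVM

### 3.1 The trade-off between sparsity and penalty

Write $P_y(E):=P(X\in E,\ Y=y)$.

**Definition 3.1.** The law $P$ is *$\chi$-isoperimetric* if, for $y=\pm1$ and every Borel partition $E_1,E_2,E_3$ of $\mathcal X$ with $E_1,E_2\neq\emptyset$,

$$
P_y(E_3)\ge\chi\operatorname{dist}(E_1,E_2)\min\{P_y(E_1),P_y(E_2)\}. \tag{3.1}
$$

This holds for some $\chi>0$ whenever both classes are log-concave [12]. Our main example is the following noise model, in which $\mu$ is the uniform probability measure on the cube.

**Assumption (N).** $\mathcal X=[-1,1]^d$, and each $P_y$ has a density with respect to $\mu$ that takes values in $[a,1/a]$, for some $a>0$.

For instance, take any input density bounded above and away from zero and any labelling rule, and flip each label with a fixed probability in $(0,1/2)$. Under (N) we have $R^*\ge a$.

**Lemma 3.2.** *Under (N), the law $P$ is $a^2$-isoperimetric in every dimension.*

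*Proof.* Let $\Phi$ be the standard normal distribution function. Suppose that two sets have standard Gaussian measures $\Phi(t_1)$ and $1-\Phi(t_2)$ and lie at distance $r>0$. The Gaussian isoperimetric inequality [13] gives $t_2-t_1\ge r$. Integrating $\Phi'\ge\sqrt{2/\pi}\min\{\Phi,1-\Phi\}$ over $[t_1,t_2]$ yields (3.1) for the Gaussian measure, with constant $\sqrt{2/\pi}$.

The coordinatewise map $2\Phi-1$ is $\sqrt{2/\pi}$-Lipschitz and carries the Gaussian measure to $\mu$. So $\mu$ satisfies (3.1) with constant $1$. The density bounds cost a factor $a^2$. ∎

**Theorem 3.3.** *Let $P$ be $\chi$-isoperimetric, and suppose that $\|\phi(x)-\phi(x')\|\le\Lambda\|x-x'\|^\theta$ on $\mathcal X$, where $0<\theta\le1$. With probability at least $1-5/m$, for all $C,\sigma>0$, every $\sigma$-stationary point satisfies*

$$
\min\Big\{\frac{L(f)}2,\ L_0-L(f)\Big\}\le\frac{8s\log m}{m}\left[1+\frac1\chi\Big(\frac{\Lambda^2s\,\sigma^{3/2}}{C^{1/2}}\Big)^{1/(2\theta)}\right]. \tag{3.2}
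$$

*In particular, if $\theta=1$, $R^*\ge2\epsilon>0$ and $L(f)\le L_0-\epsilon$, then*

$$
s\ge\frac{\epsilon m}{16\log m}\qquad\text{or}\qquad \sigma s^2\ge C^{1/3}\Big(\frac{\epsilon\chi\,m}{16\Lambda\log m}\Big)^{4/3}. \tag{3.3}
$$

*Proof.* If $s=0$, then $L(f)\ge L_0$ and there is nothing to prove. Otherwise work on the event of Lemma 2.3, and let $\Delta$ be the right side of (3.2). For each label $y$, put

$$
E_1=\{yf\ge1\},\qquad E_2=\{yf<1-\tau\},\qquad E_3=\{1-\tau\le yf<1\}.
$$

Then $P_y(E_3)\le\varepsilon_s$. If $E_1$ and $E_2$ are nonempty, their distance is at least $(\tau/(\Lambda\|w\|))^{1/\theta}$. Hence (3.1) and (2.3) give

$$
\min\{P_y(yf\ge1),\,P_y(yf<1)\}\le P_y(E_3)+\min\{P_y(E_1),P_y(E_2)\}\le\Delta.
$$

The same bound is immediate if $E_1$ or $E_2$ is empty.

If $P_y(yf\ge1)\le\Delta$ for some $y$, then $L(f)\ge P(Y=y)-\Delta\ge L_0-\Delta$. Otherwise $P_y(yf<1)\le\Delta$ for both labels, and $L(f)\le2\Delta$. This proves (3.2).

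Under the additional hypotheses, $\Delta\ge\epsilon$. One of its two terms is then at least $\epsilon/2$, which is (3.3). ∎

**Remark 3.4.** For fixed $C$ and $\sigma$, a stationary point as in (3.3) needs at least $c(m/\log m)^{2/3}$ support vectors. The exponential and Laplacian kernels have $\theta=1/2$, and for them (3.2) gives $s\ge c(m/\log m)^{1/2}$.

### 3.2 Gaussian and polynomial kernels

For the kernels considered next, that many support vectors are not available. In this subsection and in Section 4.1, $K$, $P$ and $d$ are fixed.

**Definition 3.5.** The kernel is *entire* if each function $\langle w,\phi(\cdot)\rangle$ has an entire extension to $\mathbb C^d$ that is bounded by $B_r\|w\|$ on $\{\|z\|_\infty\le r\}$, for every $r$, with $B_r$ independent of $w$.

Linear and polynomial kernels are entire. So is the Gaussian kernel $e^{-\rho\|x-x'\|^2}$. Its features

$$
\phi_\nu(z)=e^{-\rho\sum_j z_j^2}\sqrt{(2\rho)^{|\nu|}/\nu!}\;z^\nu,
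$$

indexed by multi-indices $\nu$, satisfy $\sum_\nu|\phi_\nu(z)|^2=e^{4\rho\|\operatorname{Im}z\|^2}$. By Cauchy's estimates, the feature map of an entire kernel is Lipschitz on the cube.

Let $\mathcal H_m$ be the set of functions $f$ with $\|w\|\le m^2$ that take both values $\pm1$ on $\mathcal X$.

**Lemma 3.6.** *Assume (N), let $K$ be entire, and let $g=g_m$ be a nonrandom Borel function. With high probability, every $f\in\mathcal H_m$ has the following properties.*

*(i) At most $c(\log m)^{2d+1}$ indices satisfy $|f(x_i)|=1$.*

*(ii) If $y_if(x_i)\ge1$ whenever $y_ig(x_i)\ge1$, then at most $c(\log m)^{d+1}$ indices satisfy both $y_ig(x_i)\le-1$ and $y_if(x_i)\ge1$.*

The proof is in Appendix A. Part (ii) will be needed in Section 4.

**Theorem 3.7.** *Assume (N), let $K$ be entire, and let $0<C\le m$. The following statements hold with high probability, on an event that does not depend on $C$ or $\sigma$.*

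*(i) If $\sigma=O\big(C^{1/3}m^{4/3}(\log m)^{-4d-4}\big)$, then, uniformly over all $\sigma$-stationary points,*

$$
L(f)\ge L_0-o(1)\qquad\text{and}\qquad L_m(f)\ge L_0-o(1).
$$

*(ii) For the linear kernel, the same conclusion holds if $\sigma=o\big(C^{1/3}(m/\log m)^{4/3}\big)$.*

*(iii) If $\sigma=O\big(C^{1/3}m^{4/(3d)}(\log m)^{-4d-4}\big)$, and in particular if $C$ and $\sigma$ are fixed, then every $\sigma$-stationary point is constant.*

*Proof.* Constants satisfy (i) and (ii) by the law of large numbers. Let $f$ be a nonconstant stationary point. In all three ranges, (2.3) gives $\|w\|^2\le cm^{7/3}$. So $f\in\mathcal H_m$, and $s\le c(\log m)^{2d+1}$ by Lemma 3.6.

(i) By Lemma 3.2, Theorem 3.3 applies with $\theta=1$. The right side of (3.2) is at most

$$
\frac{c\log m}{m}\Big[s+\big(\sigma s^2C^{-1/3}\big)^{3/4}\Big]=O\big((\log m)^{-1/2}\big).
$$

Since $L(f)\ge a$, it follows that $L(f)\ge L_0-o(1)$. The bound on $L_m$ follows from (2.5).

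(ii) Almost surely no hyperplane contains $d+1$ inputs, so $s\le2d$. The right side of (3.2) again tends to zero, and we conclude as in (i).

(iii) By continuity there is $x_0\in\mathcal X$ with $f(x_0)=\max\{1-\tau/2,0\}$. Whenever $|f(x)-f(x_0)|<\tau/2$, some label $y$ satisfies $1-\tau\le yf(x)<1$. Indeed, take $y=1$ if $\tau\le2$, and otherwise take $y$ with $yf(x)\le0$.

This applies to all $x\in\mathcal X$ in the open ball about $x_0$ of radius $r=\tau/(2\Lambda\|w\|)$. By (2.3), $r\ge cm^{-1/d}(\log m)^{2d+5/2}$. Hence

$$
P(1-\tau\le Yf(X)<1)\ge c\min\{r,1\}^d\ge c(\log m)^{2d+5/2}/m.
$$

This contradicts (2.5) for large $m$, because $\varepsilon_s=O((\log m)^{2d+2}/m)$. ∎

**Remark 3.8.** Parts (i) and (ii) concern the loss minimized in (1.1). They do not exclude a function that has an informative sign but satisfies $|f|<1$ on most of the cube. Part (iii) excludes this as well, in its smaller range.

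## 4 Sharpness of the lower bounds

### 4.1 Existence above the threshold

Let $R_K:=\inf_fP(Yf(X)\le0)$, so that $L(f)\ge R_K$ for all $f$. For the Gaussian kernel $R_K=R^*$, because its decision functions are dense in the continuous functions on the cube [2, Section 4.6].

The *hard-margin problem on $S\subseteq\mathbb N_m$* is to minimize $\frac12\|w\|^2$ subject to $y_if(x_i)\ge1$ for $i\in S$. Projecting $w$ onto the span of the $\phi(x_i)$ makes this a convex quadratic program. If feasible, it has a solution. Every solution has multipliers $\alpha\ge0$, supported on $S$, that satisfy (2.1) and $\alpha_iu_i=0$. As in Lemma 2.2, $\sum_i\alpha_i=\|w\|^2$. By (2.2), a hard-margin solution is therefore $\sigma$-stationary as soon as

$$
\|w\|^2\le\sqrt{2C\sigma}\qquad\text{and}\qquad u_i>\frac{2C}{\sqrt{2C\sigma}}\ \text{ whenever }u_i>0. \tag{4.1}
$$

**Theorem 4.1.** *Assume (N), let $K$ be entire, and let $m^{-1/2}\le C\le m$. Suppose that $\sigma/(C^{1/3}m^{4/3})\to\infty$. For each $\epsilon>0$, with high probability there is a $\sigma$-stationary point with*

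$$
L(f)\le R_K+\epsilon\qquad\text{and}\qquad\mathcal R(f)\le(R_K+\epsilon)Cm.
$$

*Proof.* If $R_K=L_0$, a constant suffices. Otherwise fix $f_0=(w_0,b_0)$ with

$$
P(Yf_0(X)\le0)<\min\{R_K+\epsilon/2,\ L_0\}. \tag{4.2}
$$

Then $P_y(yf_0>0)>0$ for both labels. Small changes of $b_0$ preserve (4.2), and the distribution function of $f_0(X)$ is differentiable almost everywhere. So we may assume that $P(|f_0(X)|<r)\le cr$ for all $r>0$.

Put $t=(Cm)^{1/3}$, $g=tf_0$ and $S_0=\{i:y_ig(x_i)\ge1\}$. Both $t$ and $m/t$ tend to infinity. With high probability, $S_0$ contains both labels, $L_m(g)\le R_K+\epsilon/2$, and at most $cm/t$ indices satisfy $|g(x_i)|<1$.

Let $f$ minimize $\mathcal R$ subject to $y_if(x_i)\ge1$ for $i\in S_0$. A minimizer exists, since it suffices to compare hard-margin solutions on the finitely many feasible supersets of $S_0$. The function $f$ solves the hard-margin problem on $S=\{i:u_i\le0\}$. It belongs to $\mathcal H_m$, because $S_0$ contains both labels and $\|w\|^2\le t^2\|w_0\|^2+2Cm$.

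Each $i\in S\setminus S_0$ satisfies either $|g(x_i)|<1$ or $y_ig(x_i)\le-1$. So $\mathcal R(f)\le\mathcal R(g)$ and Lemma 3.6(ii) give

$$
\|w\|^2\le t^2\|w_0\|^2+2C|S\setminus S_0|\le c\Big(t^2+\frac{Cm}t+C(\log m)^{d+1}\Big)\le ct^2.
$$

Suppose that $0<u_i\le1/2$. The function $f/(1-u_i)$ is feasible and has at least one violation fewer than $f$. By minimality,

$$
C\le\tfrac12\|w\|^2\big((1-u_i)^{-2}-1\big)\le3\|w\|^2u_i.
$$

Since $C/t^2\to0$, every positive residual is therefore at least $cC/t^2$. The hypothesis on $\sigma$ says that $\sqrt{C\sigma}/t^2\to\infty$, so (4.1) holds.

Finally, $L_m(f)\le L_m(g)$ and $\|w\|^2=o(Cm)$. Lemmas 2.3 and 3.6(i) give $L(f)\le L_m(f)+o(1)$. ∎

For the linear kernel, unusually wide gaps in the sample recover the logarithm in Theorem 3.7(ii).

**Theorem 4.2.** *For the linear kernel, Theorem 4.1 holds under the weaker condition $\sigma/\big(C^{1/3}(m/\log m)^{4/3}\big)\to\infty$.*

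The proof is in Appendix B. Since $s\le2d$ here, the logarithm in the second inequality of (3.3) cannot be removed.

**Remark 4.3.** Suppose that $R_K<L_0$ and $C$ is fixed. By Theorem 4.1, global minimizers of (1.1) satisfy $L_m(f)\le R_K+\epsilon$ with high probability. Thus none of them is $\sigma$-stationary in the ranges of Theorem 3.7.

This contradicts [5, Theorem 3.2(i)], as stated in the arXiv version. There the kernel is linear, and the matrix $B$ with rows $y_i(x_i^\top,1)$ is assumed to have full column rank. Global minimizers are asserted to be stationary for $0<\gamma<1/\lambda_H$, where $\lambda_H\le1/\lambda_{\min}(B^\top B)$. Under (N), $\lambda_{\min}(B^\top B)\ge cm$ with high probability, so $\gamma=1$ would be admissible. Theorem 3.7(ii) shows instead that $\gamma$ must be of order at most $(\log m/m)^{4/3}$.

### 4.2 Tightness of the trade-off

We now attain (3.3), up to its logarithm, for penalties from constant order to nearly $m^{4/3}$. By Lemma 3.6, a fixed entire kernel in fixed dimension cannot do this. The example lets the kernel and the dimension vary, while $\chi$, $\Lambda$ and $\epsilon$ stay fixed.

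Let $d=\lceil8\log m\rceil$ and let $X$ be uniform on $[-1,1]^d$. Let $Y$ be the sign of the first coordinate $X^{(1)}$, flipped with probability $1/4$. Then $L_0=1/2$, $R^*=1/4$, and Lemma 3.2 gives $\chi=1/16$. For $\sigma\ge1$, define

$$
\phi(x)=\big(x^{(1)},\ \sigma^{-1/2}\psi(\cdot-x)\big)\in\mathbb R\oplus L^2(\mathbb R^d),\qquad
\psi(z)=\prod_{k=1}^d\sqrt2\cos(\pi z_k)\mathbf 1_{\{|z_k|\le1/2\}}.
$$

The function $\psi$ has norm one. Its partial derivatives are orthogonal and have norm $\pi$. Hence $\phi$ is Lipschitz with $\Lambda=4$.

**Theorem 4.4.** *In this example, fix $C>0$ and let $\max\{1,8C\}\le\sigma\le C^{1/3}m^{4/3}(\log m)^{-2}$. With high probability there is a $\sigma$-stationary point with*

$$
L(f)\le L_0-\tfrac18\qquad\text{and}\qquad\sigma s^2\le c\,C^{1/3}m^{4/3}.
$$

*Proof.* Write $\xi_i=x_i^{(1)}$. Two inputs satisfy $\|x_i-x_j\|_\infty<1$ with probability $(3/4)^d=o(m^{-2})$. So, with high probability,

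$$
K(x_i,x_j)=\xi_i\xi_j+\delta_{ij}/\sigma\qquad(i,j\in\mathbb N_m).
$$

Apply Chernoff's bound to the intervals with endpoints on a grid of mesh $1/m$. With high probability, every interval $I\subseteq[-1,1]$ and each label $y$ then satisfy

$$
m|I|/16-c\log m\le\#\{i:\xi_i\in I,\ y_i=y\}\le m|I|+c\log m. \tag{4.3}
$$

A diagonal shift of the kernel matrix corresponds to a squared slack penalty [18]. Accordingly, put $q(\xi)=\beta\xi+b$ and $r_i=1-y_iq(\xi_i)$, and consider

$$
F(\beta,b)=\frac{\beta^2}2+\sum_i\min\Big\{\frac\sigma2(r_i)_+^2,\ C\Big\},\qquad (r)_+:=\max\{r,0\}.
$$

With high probability, $F(m^{1/3},0)\le Cm/3$ and each class has more than $m/3$ samples. On $\{F\le Cm/3\}$, each class must then contain a sample with $r_i<\tau\le1/2$. So $q([-1,1])\supseteq[-1/2,1/2]$ and $|b|\le|\beta|\le\sqrt{Cm}$ on that set. Consequently $F$ has a minimizer, which we now fix.

Keep the quadratic branch of each term with $r_i\le\tau$, and the constant branch of the other terms. This gives a differentiable majorant of $F$ that equals $F$ at the minimizer, so its gradient vanishes there. With $\alpha_i=\sigma r_i\mathbf 1_{\{0<r_i\le\tau\}}$, this means

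$$
\beta=\sum_i\alpha_iy_i\xi_i,\qquad\sum_i\alpha_iy_i=0.
$$

Define $w$ by (2.1), and keep the bias $b$. The residuals of $f$ are $u_i=r_i-\alpha_i/\sigma$. Thus (2.2) holds, $f$ is $\sigma$-stationary, and $L_m(f)\le F/(Cm)\le1/3$.

To bound $s$, compare $(\beta,b)$ with $(4\beta,4b)$. No term of the sum in $F$ increases. Every term with $y_i=1$ and $1/4\le q(\xi_i)\le1/2$ drops from $C$ to $0$. By (4.3),

$$
\frac{15}2\beta^2\ge C\Big(\frac m{64|\beta|}-c\log m\Big).
$$

Since $|\beta|\le\sqrt{Cm}$, this gives $|\beta|\ge c(Cm)^{1/3}$ for large $m$. Using (4.3) again,

$$
s\le\frac{2m\tau}{|\beta|}+c\log m\le c\,C^{1/6}m^{2/3}\sigma^{-1/2}.
$$

In particular $\varepsilon_s\to0$, and Lemma 2.3 gives $L(f)\le1/3+o(1)<3/8$. ∎

## 5 ADMM algorithm

We recall the method of [6], written in feature space. Treat $u$ as a free variable and put $\omega_i=u_i+y_if(x_i)-1$. The augmented Lagrangian is

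$$
\tfrac12\|w\|^2+C\,\#\{i:u_i>0\}+\langle\lambda,\omega\rangle+\tfrac\sigma2\|\omega\|^2.
$$

With dual step size $\iota>0$, iteration $k$ consists of three steps.

1. Set $\eta_i^k=1-y_if^k(x_i)-\lambda_i^k/\sigma$, $\Gamma_k=\{i:\eta_i^k\in(0,\tau]\}$ and $u^{k+1}=\operatorname{Prox}(\eta^k)$.
2. Minimize the augmented Lagrangian over $w$, and then over $b$.
3. Set $\lambda^{k+1}=\lambda^k+\iota\sigma\omega^{k+1}$ on $\Gamma_k$, and $\lambda^{k+1}=0$ elsewhere.

**Theorem 5.1.** *Assume (N), let $K$ be entire, and let $0<C\le m$. With high probability, the following hold for all $\iota>0$.*

*(i) In the ranges of Theorem 3.7(i) and (ii), every convergent run, from any starting point, has a limit with $L(f)\ge L_0-o(1)$.*

*(ii) In the range of Theorem 3.7(iii), every convergent run has a constant limit $f$.*

*(iii) If the method starts at zero, the conclusion of (i) holds for every $\sigma>0$.*

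*Proof.* Suppose that the iterates converge. Pass to the limit along a subsequence on which $\Gamma_k$ equals a fixed set $\Gamma$. In the limit, $\eta=u-\omega-\lambda/\sigma$.

For $i\in\Gamma$, steps 1 and 3 give $u_i=0$, $\omega_i=0$ and $-\lambda_i/\sigma\in[0,\tau]$. For $i\notin\Gamma$, they give $\lambda_i=0$ and $u_i=\eta_i\notin(0,\tau)$, so again $\omega_i=0$. The optimality conditions of step 2 now give (2.1) with $\alpha=-\lambda$.

Thus (2.2) holds, except that a residual may equal $\tau$. In any case the limit is $2\sigma$-stationary, and Theorem 3.7 proves (i) and (ii).

For (iii), if $\sigma\le2C$, then $\sigma\le2C^{1/3}m^{2/3}$ and (i) applies. If $\sigma>2C$, then $\tau<1$. The first iteration gives $\Gamma_0=\emptyset$, $u^1=\mathbf 1$, $w^1=0$, $b^1=0$ and $\lambda^1=0$. Hence $f^k\equiv0$ for all $k$, and this function has loss $1$. ∎

**Remark 5.2.** The experiments in [6] use the Gaussian kernel with $\sigma\in\{1,2\}$. All six synthetic runs with label noise end at the cap of 2000 iterations, whereas the six noise-free runs stop earlier. This is consistent with Theorem 5.1. The theorem is asymptotic, however, and concerns exact limits. It does not prevent an iterate from classifying well or from passing a test with a fixed tolerance.

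## 6 Conclusion

On noisy data, the equivalence between local optimality and proximal stationarity cannot hold with a parameter independent of the sample size. For Gaussian and polynomial kernels, stationary points with nontrivial loss appear when $\sigma$ reaches $C^{1/3}m^{4/3}$, up to logarithms. For the linear kernel the exact order is $C^{1/3}(m/\log m)^{4/3}$. For general Lipschitz feature maps, a smaller penalty requires more support vectors, at the optimal rate (3.3). Because these results concern the stationary points themselves, they restrict every algorithm whose limits satisfy Definition 2.1.

We have not determined the exact power of the logarithm for the Gaussian kernel, nor whether a suitably initialized ADMM converges above the threshold.

## Appendix A: Proof of Lemma 3.6

Every $f\in\mathcal H_m$ has $|b|\le1+B_1m^2$. So, for large $m$, we have $|f|+1\le M:=m^3$ on the polydisc $\{\|z\|_\infty\le9\}$. The first two steps are standard; compare [14] and [15].

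*Step 1: nets.* Let $0<\delta\le1/2$. The Taylor coefficients of $f$ at the origin satisfy $|f_\nu|\le M2^{-|\nu|}$. The terms with $\max_j\nu_j\ge k$ contribute at most $d2^{d-k}M$ on the cube. This is at most $\delta/4$ for some $k\le c\log(m/\delta)$.

Divide the range of each of the other $k^d$ coefficients into intervals of length $\delta/(2k^d)$. Choose one member of $\mathcal H_m$ from every occupied cell. This gives a nonrandom $\delta$-net $\mathcal N_\delta\subseteq\mathcal H_m$ in the supremum norm on $\mathcal X$, with

$$
\log|\mathcal N_\delta|\le c\big(\log(m/\delta)\big)^{d+1}. \tag{A.1}
$$

*Step 2: small values.* Let $h$ be $f-1$ or $f+1$, and choose $x_0\in\mathcal X$ with $|h(x_0)|=2$. For $x\in\mathcal X$, put $G(z)=h(x_0+z(x-x_0))$. Then $|G|\le M$ for $|z|\le4$.

Let $z_1,\dots,z_n$ be the zeros of $G$ in $|z|<2$, with multiplicity. Jensen's formula gives $n\le\log_2M$. Factor

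$$
G(z)=H(z)\prod_{j=1}^n\frac{2(z-z_j)}{4-\bar z_jz}.
$$

Each fraction has modulus one on $|z|=2$. Hence, in $|z|<2$, the function $H$ has no zeros and satisfies $|H|\le M$ and $|H(0)|\ge1$. Harnack's inequality for $\log(M/|H|)$ gives $|H|\ge M^{-2}$ on $|z|\le1$. On this smaller disc the $j$th fraction has modulus at least $|z-z_j|/3$.

Therefore, for $t\in[0,1]$ outside a set of length at most $2nm^{-3}$,

$$
|G(t)|\ge M^{-2}(3m^3)^{-n}>\delta:=\exp\big(-c(\log m)^2\big),
$$

with $c$ sufficiently large. Apply this to each segment from $x_0$ to the boundary of the cube, and integrate in polar coordinates about $x_0$. We obtain $\mu(|h|\le\delta)\le2dm^{-3}\log_2M$. Thus, for large $m$,

$$
P\big(\big||f(X)|-1\big|\le\delta\big)\le m^{-2}\qquad(f\in\mathcal H_m). \tag{A.2}
$$

*Step 3: proof of (i).* Take $\delta$ from Step 2, and let $\tilde f\in\mathcal N_\delta$ approximate $f$. If $|f(x_i)|=1$, then $\big||\tilde f(x_i)|-1\big|\le\delta$. For fixed $\tilde f$, (A.2) shows that at least $N$ inputs have the latter property with probability at most $\binom mNm^{-2N}\le m^{-N}$. By (A.1), $\log|\mathcal N_\delta|\le c(\log m)^{2d+2}$. A union bound with $N$ a large multiple of $(\log m)^{2d+1}$ proves (i).

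*Step 4: proof of (ii).* Let $f$ satisfy the hypothesis of (ii), and let $\tilde f\in\mathcal N_{1/2}$ approximate it. Put

$$
D=\{x:\ |g(x)|\ge1,\ g(x)\tilde f(x)<0\}.
$$

Every index counted in (ii) has $x_i\in D$. Moreover, every input in $D$ has the label $-\operatorname{sign}g(x_i)$. Indeed, the other label would give $y_ig(x_i)\ge1$, hence $y_if(x_i)\ge1$, and so $g(x_i)\tilde f(x_i)>0$.

Given the inputs, the labels are independent, and each takes either value with probability at least $a^2/2$. For fixed $\tilde f$, the probability that $D$ contains at least $N$ inputs, all with the prescribed labels, is therefore at most $e^{-a^2N/2}$. A union bound with $N$ a large multiple of $(\log m)^{d+1}$ finishes the proof. ∎

## Appendix B: Proof of Theorem 4.2

We may assume $R_K<L_0$. Choose $f_0(x)=v^\top x+b_0$ satisfying (4.2), with $\|v\|=1$. This function takes both signs on the cube, so it vanishes at an interior point $x_0$.

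Write $x=x_0+f_0(x)v+x^\perp$, and fix orthonormal coordinates for $x^\perp\in v^\perp$. Choose $r\in(0,1)$ such that $\{|f_0|\le2r,\ \|x^\perp\|_\infty\le2r\}\subseteq\mathcal X$. The variable $\zeta=Yf_0(X)$ has a density bounded by some constant $A$. Set

$$
\kappa=\frac{2\sqrt d}r,\qquad t=\Big(\frac{Cm}{\log m}\Big)^{1/3},\qquad\ell=\frac{\log m}{32Am},\qquad z_j=\frac1t+2j\ell\quad(1\le j\le\lceil m^{1/4}\rceil).
$$

Since $t\to\infty$ and $t\le m^{2/3}$, we have $\ell<1/t\le z_j\le2/t\le r$ for large $m$.

*Step 1: a good window.* Call the window $\{z_j-\ell\le\zeta<z_j+\ell\}$ *good* if no sample has $\zeta\in[z_j-\ell,z_j)$ and each of the $2^d$ cells

$$
\Big\{(x,y):\ y=y',\quad z_j\le yf_0(x)<z_j+\frac\ell{2\kappa},\quad r\le e_kx^\perp_k\le2r\ \text{ for all }k\Big\}
$$

contains a sample. Here $y'\in\{\pm1\}$ and $e\in\{\pm1\}^{d-1}$. Each cell has probability at least $c\ell$.

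The windows are disjoint and have total probability $o(1)$. With high probability they contain fewer than $m/2$ samples altogether. Reveal their contents one window at a time. At each stage, the unrevealed samples are independent, with law $P$ conditioned to avoid the earlier windows.

The lower half of the next window is empty with conditional probability at least $(1-2A\ell)^m\ge m^{-1/8}$. Given this, and provided that at least $m/2$ samples remain, some cell is missed with probability at most $2^d(1-c\ell)^{m/2}=o(1)$. So the probability that no window is good is at most

$$
\big(1-\tfrac12m^{-1/8}\big)^{m^{1/4}}+o(1)=o(1).
$$

*Step 2: the hard-margin solution.* Let $z=z_j$ belong to a good window, and write $\zeta_i=y_if_0(x_i)$. Let $f$ solve the hard-margin problem on $S=\{i:\zeta_i\ge z\}$. Since $f_0/z$ is feasible, $\|w\|\le1/z\le t$. Decompose

$$
f=\beta f_0+h,\qquad|\beta|\le1/z,\qquad h(x)=\langle w^\perp,x^\perp\rangle+f(x_0).
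$$

A sample in any cell satisfies $y_ih(x_i)\ge1-\beta\zeta_i\ge-\ell/(2\kappa z)$. Choose the cell on which $yf(x_0)$ and all the terms $yw_k^\perp x_k^\perp$ are nonpositive. This gives

$$
r\|w^\perp\|_1+|f(x_0)|\le\frac\ell{2\kappa z}.
$$

The cube has diameter $2\sqrt d$, so $|h|\le\ell/(2z)<1$ on $\mathcal X$. The constraints on $S$ then force $\beta>0$.

For $i\notin S$ we have $\zeta_i<z-\ell$, and hence

$$
u_i\ge1-\frac{z-\ell}z-\frac\ell{2z}\ge\frac{t\ell}4=\frac C{128At^2}.
$$

By hypothesis $\sqrt{C\sigma}/t^2\to\infty$. So (4.1) holds, and $f$ is $\sigma$-stationary.

Finally, $L_m(f)\le\frac1m\#\{i:\zeta_i<2/t\}\le R_K+\epsilon/2$ with high probability, and $\|w\|^2=o(Cm)$. Since $s\le2d$ almost surely, Lemma 2.3 gives the bound on $L(f)$. ∎
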